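# Preference Modeling with Unobserved Features and an Unknown Selection Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the salient feature preference model of Bower and Balzano (2020), the true ranking depends on all $d$ features, but each pair of items is compared on only some of them. Their guarantees require both the features and the function that selects them, and they leave open the problem of learning the two together. We show that win/loss outcomes suffice. The selection function may be any small circuit of linear tests, and the feature distribution may be unknown. Under nondegeneracy conditions, a constrained maximum likelihood estimator recovers the features and the selected sets, up to a shift and a finite ambiguity that we characterize. The number of items and the number of comparisons per item need only be polynomial in $d$, although exponentially many sets may be selected. For threshold and top-$t$ selection, the estimator recovers the true ranking. We also show that unrestricted selection functions require exponentially many comparisons, and give a polynomial-time algorithm for fixed $t$.

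## 1 Introduction

When people compare two items on the features that stand out, winning often is different from being good. Suppose utility is the sum of two features, while the log-odds of a comparison equal the difference in the feature with the larger gap. Take $A=(3,-2)$, $B=(2,1)$ and $O=(0,0)$. Then $B$ beats $A$ with log-odds 3 and $A$ beats $O$ with log-odds 3, but $B$ beats $O$ with log-odds only 2. In a pool of items resembling $O$, item $A$ wins more often than $B$, although its utility is lower. More data will not correct this.

Bower and Balzano (2020) formalize this effect. When the features and the selection function are known, they recover the true ranking by logistic regression. In practice the selection function is a hypothesis about human attention, and the recorded features need not be those that people use. Their conclusion therefore proposes learning both simultaneously. It is not evident that this is possible: each log-odds is one of up to $2^d$ subset sums of unobserved numbers, and the full sum that defines the ranking may never be used.

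We make three contributions. First, we characterize what the comparison probabilities identify. Second, we bound the error of maximum likelihood over all selection functions of bounded circuit size. Outside a vanishing fraction of items, the bound is within a logarithmic factor of the usual one for a learner who is told the selected sets. Third, we verify the hypotheses for two concrete selection functions and deduce recovery of the ranking.

The main obstacle is dimension. Given nearly identical items, one could differentiate the log-odds to see which features are in use, but a sample of polynomial size typically contains no such items. We show that any simple model that fits the sample must also fit *virtual* items, obtained by moving a sampled item slightly along one feature. We then differentiate using the virtual items.

### 1.1 Related Work

**Models of intransitivity.** Chen and Joachims (2016) and Lee and Chen (2025) fit intransitive comparison probabilities using latent vectors or approximately low-rank matrices. Shah and Wainwright (2017) define the ranking by average winning probability. These works do not aim at a separate ranking that the comparisons distort.

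**Limited attention.** Xing (2026) shows that rewards cannot be identified when each pair has an arbitrary attention multiplier and default. Our results give structural conditions under which attention and value can be separated.

**Closest work.** Parhi and Rajkumar (2023) compare latent embeddings on their most distinguishing feature. They study expressiveness and fit the model with a neural network. Arnaudo et al. (2026) estimate latent features when the judge reports which features were used and who won on each. They prove consistency of a local likelihood maximizer for one feature. Mixture matrix completion (Pimentel-Alarcón, 2018) and heterogeneous synchronization (Cucuringu and Tyagi, 2020) assign each entry to one of several hidden components. Their requirements grow with the number of components, which here can be exponential in $d$. We know of no earlier recovery guarantee when the features and the selection function are both unobserved.

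**Techniques.** Our construction of virtual items adapts the small-sample argument used for dense constraint problems (Goldreich et al., 1998; Alon et al., 2003). Differentiating two equivalent models is standard in nonlinear independent component analysis (Hyvärinen et al., 2019). The rounding arguments in Section 6 are elementary cases of the phenomenon studied by Friedgut et al. (2002) and Filmus (2016).

**Notation.** We identify subsets of $[d]$ with vectors in $\{0,1\}^d$. The standard basis is $e_1,\dots,e_d$, and $\mathbf 1$ is the all-ones vector. Unmarked norms are Euclidean or operator norms. Constants in $O(\cdot)$ are absolute.

## 2 Model and Algorithm

**Salient feature preference model.** Item $i\in[n]$ has features $U_i\in\mathbb R^d$, and the judgment weights $w^*_k$ are nonzero. Rescaling an unobserved feature can be offset by rescaling its weight, so we estimate the weighted features $V_i=(w_k^*U_{ik})_{k\le d}$. These are drawn independently from an unknown distribution $\mu$. The true ranking sorts the utilities $u_i=\langle\mathbf 1,V_i\rangle$.

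A selection function is a symmetric map $\tau:\mathbb R^d\times\mathbb R^d\to\{0,1\}^d$. Put
$$f_\tau(x,y)=\langle\tau(x,y),x-y\rangle,\qquad s_{ij}=\tau(V_i,V_j),\qquad M_{ij}=f_\tau(V_i,V_j).$$
We observe $m$ independent samples $(i_\ell,j_\ell,y_\ell)$. The pair of distinct items is uniform, and
$$\mathbb P(y_\ell=1\mid i_\ell,j_\ell)=\big(1+e^{-M_{i_\ell j_\ell}}\big)^{-1}.\tag{1}$$

**Selection function.** Fix $K\ge\max\{d,20\}$. Let $\mathcal T_K$ contain the selection functions computed by a Boolean circuit with at most $K$ two-input gates from at most $K$ tests "$\ell(x,y)>0$". Each $\ell$ is affine, with arbitrary real coefficients. Two examples with $K=O(d^3)$ are:

- *Top-$t$ selection* keeps the $t$ largest gaps $|U_{ik}-U_{jk}|$.
- *Threshold selection* keeps the features with $|U_{ik}-U_{jk}|>\theta_k$, or all features if there are none.

The first is Bower and Balzano's proposal, and the second formalizes the behavior described in their introduction. The learner knows $d$, $K$, a bound $b$ on the log-odds, and a class $\mathcal T\subseteq\mathcal T_K$ containing $\tau$. The class may be all of $\mathcal T_K$.

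**Algorithm: constrained maximum likelihood.** A candidate $(\hat\tau,\hat V)$ defines $\hat s_{ij}$ and $\hat M_{ij}$ as above. Let $h=K^{-C_0}$, where $C_0$ is a large absolute constant. The candidate is *admissible* if $\hat\tau\in\mathcal T$, all $\|\hat V_i\|\le K$, all $|\hat M_{ij}|\le b$, and for all $a,a'\in\mathbb R^d$,
$$\#\big\{j:\ \hat\tau(a,\hat V_j)\ne\hat\tau(a',\hat V_j),\ \ |f_{\hat\tau}(a,\hat V_j)-f_{\hat\tau}(a',\hat V_j)|\le3h\big\}\le K^4hn.\tag{2}$$
Condition (2) says that different selected sets rarely give nearly the same log-odds. We will prove that the truth satisfies it. An *MLE* is any admissible candidate whose negative log-likelihood
$$\mathcal L_m(\hat M)=\sum_{\ell=1}^m\Big[\log\big(1+e^{\hat M_{i_\ell j_\ell}}\big)-y_\ell\hat M_{i_\ell j_\ell}\Big]$$
is within 1 of the infimum over admissible candidates.

## 3 Theory

An extreme item may almost always be compared on the same feature, which hides its other features. We therefore state guarantees for the items in a *core* $\mathcal X\subseteq\mathbb R^d$ with $\mu(\mathcal X)\ge1/2$. The core may be the whole support, and the learner need not know it. Let $\nu=\mu(\cdot\mid\mathcal X)$, and let $X,Y\sim\nu$ be independent.

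Let $\lambda$ be the largest number such that every square-integrable $g:\mathbb R^d\to\mathbb R^d$ satisfies
$$\mathcal E(g):=\mathbb E\langle\tau(X,Y),g(X)-g(Y)\rangle^2\ \ge\ \lambda\,\mathbb E\|g(X)-\mathbb Eg(X)\|^2.\tag{3}$$
This is the analogue of Bower and Balzano's eigenvalue $\lambda$. It measures how well the features could be estimated if the selected sets were revealed.

Let $\mathcal S$ be the support of $\tau(X,Y)$, and put
$$\mathcal B=\{c\in\mathbb R^d:\ \langle c,s\rangle\in\{0,1\}\text{ for all }s\in\mathcal S\}.$$
A *recoding* is an invertible matrix with rows in $\mathcal B$. If $\lambda>0$, then $\mathcal S$ spans $\mathbb R^d$, so there are finitely many recodings.

Given $c\in\mathbb R^d$ and $\gamma\in(0,1/4]$, call $s$ *good* if $\langle c,s\rangle$ is within $\gamma$ of $\{0,1\}$. We call $\gamma$ a *rounding margin* if, whenever $\tau(X,Y)$ is good with probability at least $1-\gamma$, some $c^*\in\mathcal B$ satisfies $|\langle c-c^*,s\rangle|\le1/4$ on $\mathcal S$. Since $\mathcal S$ is finite, every sufficiently small $\gamma$ qualifies.

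Fix $\delta\in(0,1/2)$. We assume:

- **(A1)** With probability at least $1-\delta$, all $\|V_i\|\le K$ and all $|M_{ij}|\le b$.
- **(A2)** Both $\mu$ and $\nu$ have densities $p$ with $\int|p(x+re_k)-p(x)|\,dx\le Kr$ for all $k$ and $r>0$.
- **(A3)** We have $\lambda\ge1/K$, and there is a rounding margin $\gamma\ge1/K$.

Below, $C_1,C_2,C_3$ are absolute constants.

**Proposition 1 (Identifiability).** *Assume (A1)–(A3) and $n\ge K^{C_1}\log(n/\delta)$. With probability at least $1-\delta$, every admissible candidate with $\hat M=M$ satisfies $B^T\hat V_i=V_i+v$ on all core items, for some recoding $B$ and shift $v$. Conversely, for every recoding and shift, the features $B^{-T}(V_i+v)$ and selected sets $Bs_{ij}$ reproduce all comparison probabilities in the core.*

Recodings can matter. For $d=2$ and top-1 selection, the sets $\{1\},\{2\}$ on features $(x_1,x_2)$ act exactly like the sets $\{1\},\{1,2\}$ on features $(x_1,x_2-x_1)$. The two rankings differ. The corollaries below show when such alternatives are excluded.

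For the main theorem, put
$$\rho^2=\frac{e^b\,nd\log(nm)}m,\qquad\eta^2=\frac{\log(n/\delta)}n.$$

**Theorem 1 (Sample complexity of learning the features and the selection function).** *Assume (A1)–(A3), and suppose*
$$n\ge K^{C_1}\log(n/\delta),\qquad m\ge K^{C_1}e^b\,n\log(nm).$$
*With probability at least $1-2\delta$, the following holds for every MLE. There are a recoding $B$, a shift $v$, and a set $I$ of core items that omits at most $K^{C_2}\rho^2n$ of them, such that*
$$\frac1n\sum_{i\in I}\|B^T\hat V_i-V_i-v\|^2=O\!\left(\frac{e^b\,nd\log(nm)}{\lambda m}\right).\tag{4}$$
*Moreover, $\hat s_{ij}=Bs_{ij}$ for all but a $K^{C_2}(\rho^{2/3}+\eta)$ fraction of core pairs.*

If the sets $s_{ij}$ were revealed, (1) would be a logistic regression in $nd$ unknowns, with usual error bound $e^bnd/(\lambda m)$. The bound (4) exceeds this by one logarithm. The complexity of $\tau$ affects only the sample size requirements and the number of omitted items. The factor $e^b$ comes from inverting the logistic function, as it does when features are known.

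If every feature is always used and $d\ge2$, then $\lambda=0$ and only the utilities are visible. Context effects are therefore what makes the features learnable.

We now specialize the theorem. In both examples $1/\kappa\le|w_k^*|\le\kappa$ with $\kappa\ge4$, and $b$ bounds the log-odds with probability at least $1-\delta/2$.

**Corollary 1.1 (Threshold selection).** *Let $d\ge3$, let $U_i$ be uniform on $[0,1]^d$, and let $\theta_k\in[1/\kappa,1/2-1/\kappa]$. Then (A1)–(A3) hold with $K=(d\kappa)^{O(1)}$ and every item in the core. Every recoding is a permutation matrix.*

Here a learner who knows only that $\tau$ has a small circuit recovers the individual features.

**Corollary 1.2 (Top-$t$ selection).** *Let $U_i\sim N(0,I_d)$, $1\le t<d$ and $0<\alpha\le1/2$. Then (A1)–(A3) hold with $K=(d\kappa\log(n/\delta)/\alpha)^{O(1)}$ and $\mu(\mathcal X)\ge1-\alpha$.*

*Let $\mathcal T$ consist of the functions in $\mathcal T_K$ that select the same number of features for every pair. If $t\in\{1,d-1\}$, require that number to be $t$. Then the matrix $B$ in Theorem 1 is $\Pi$ or $\Pi(\mathbf 1\mathbf 1^T/t-I_d)$, for a permutation matrix $\Pi$.*

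The second form replaces each selected set by its complement. Both forms preserve the ranking.

**Corollary 1.3 (Sample complexity of estimating the ranking).** *Suppose $B\mathbf 1=\beta\mathbf 1$ with $\beta>0$, as in Corollaries 1.1 and 1.2. On the event of Theorem 1, sorting by $\langle\mathbf 1,\hat V_i\rangle$ misorders at most a $K^{C_3}(\rho+\eta)$ fraction of core pairs. It misorders none if $n\rho^2\le K^{-C_3}\min\{1,\Gamma^2\}$, where $\Gamma=\min_{i\ne j}|u_i-u_j|$.*

For top-$t$ selection, take $\alpha$ to be a small multiple of $\epsilon$. Once $n\ge\operatorname{poly}(d,\kappa,1/\epsilon,\log(1/\delta))$, a total of $e^bn\operatorname{poly}(d,\kappa,1/\epsilon,\log(n/\delta))$ comparisons orders all but an $\epsilon$ fraction of all pairs correctly, with probability $1-O(\delta)$. The polynomials do not depend on $t$.

Some restriction on the selection function is necessary.

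**Proposition 2.** *There is $c_0>0$ such that the following holds for large $d$. Let $V_i$ be uniform on $[0,1]^d$, with every item in the core. For any $n\ge2$, any $m\le e^{c_0d}$ and any ranking method, there is a selection function such that:*

- *$b\le4$, $\lambda\ge1/(4d)$, $c_0/d^2$ is a rounding margin, and every recoding is a permutation;*
- *the method misorders at least $2/5$ of the pairs in expectation.*

We do not know how to compute the MLE efficiently. For fixed $t$, there is a fast alternative if the learner chooses the pairs.

**Proposition 3.** *In the setting of Corollary 1.2 with $\delta=\epsilon$, there is $T=(d\kappa/\epsilon)^{O(t)}$ such that, for $n\ge T$, a nonadaptive algorithm using $e^{2b}Tn\log n$ comparisons and operations misorders an $O(\epsilon)$ fraction of pairs in expectation.*

## 4 Conclusion

Under the conditions above, context-dependent comparisons determine the features, the sets used to compare them, and the true ranking, with polynomial sample complexity. Our exponents are large and have not been optimized. We also take the dimension and the logistic link as known. The main remaining question is whether top-$t$ selection can be learned in time polynomial in both $d$ and $t$.

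# Supplement

## 5 Proofs of Proposition 1 and Theorem 1

Write $A\lesssim A'$ if $A\le K^cA'$ for an absolute constant $c$ that does not depend on $C_0$. By taking $C_0$ large, a quantity that is $\lesssim h^{1/6}$ becomes smaller than any prescribed power of $1/K$. We fix $C_0$ first and the other constants afterward. The symbol $\operatorname{avg}$ denotes an average over core items or over ordered pairs of them.

Both results follow from two lemmas.

**Lemma 2 (Rigidity).** *Assume (A2), (A3) and $n\ge K^{C_1}\log(n/\delta)$. With probability at least $1-\delta/2$, there are at least $n/3$ core items, the truth satisfies (2), and the following holds for every admissible candidate with*
$$\Delta^2:=\operatorname{avg}_{ij}(\hat M_{ij}-M_{ij})^2\le h^6.$$
*There are a recoding $B$, a shift $v$, and a set $I$ omitting at most an $h^{-5}\Delta^2$ fraction of core items, such that*
$$\operatorname{avg}_i\,1_{\{i\in I\}}\|B^T\hat V_i-V_i-v\|^2\le8\Delta^2/\lambda.$$
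*The fraction of core pairs with $\hat s_{ij}\ne Bs_{ij}$ is at most $h^{-O(1)}(\Delta^{2/3}+\eta)$.*

**Lemma 3 (Prediction).** *With $n$ as above, fix items for which the truth is admissible. With probability at least $1-\delta/2$, every MLE satisfies $n^{-2}\sum_{i,j}(\hat M_{ij}-M_{ij})^2=O(\rho^2)$.*

*Proof of Proposition 1.* Apply Lemma 2 with $\Delta=0$. For the converse, $Bs$ is Boolean for $s\in\mathcal S$, and $\langle Bs,B^{-T}(V_i-V_j)\rangle=\langle s,V_i-V_j\rangle$. ∎

*Proof of Theorem 1.* On the events of (A1) and Lemma 2, the truth is admissible. Lemma 3 gives $\Delta^2=O(\rho^2)$, which is at most $h^6$ for large $C_1$. Now apply Lemma 2. ∎

### 5.1 Three tools

**Lemma 4 (Anticoncentration).** *Let $Z$ have a density as in (A2). Let $F$ be affine on each open cell of an arrangement of at most $2K$ hyperplanes. Then*
$$\mathbb P\big(|F(Z)|\le r,\ \|\nabla F(Z)\|_\infty\ge\omega\big)\le6K^3r/\omega.$$
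*In particular, a slab of width $r$ has probability $\lesssim r$.*

*Proof.* Put $\ell=2r/\omega$. On almost every line parallel to $e_k$, the set $\{|F|\le r,\ |\partial_kF|\ge\omega\}$ is covered by $2K+1$ intervals of length $\ell$. Along that line,
$$\int_a^{a+\ell}p=\int_{-\infty}^a\big(p(z+\ell)-p(z)\big)\,dz\le\int|p(z+\ell)-p(z)|\,dz.$$
Integrating over lines and summing over $k$ gives at most $d(2K+1)K\ell$. ∎

**Lemma 5 (Empirical gap).** *Given that there are at least $n/3$ core items, with probability at least $1-\delta/6$ all vectors $g_i\in\mathbb R^d$ satisfy*
$$\operatorname{avg}_{ij}\langle s_{ij},g_i-g_j\rangle^2\ge\tfrac\lambda4\operatorname{avg}_i\|g_i-\bar g\|^2,\qquad\bar g=\operatorname{avg}_ig_i.\tag{5}$$

*Proof.* This is a quantitative form of spectral convergence for kernel matrices (cf. Koltchinskii and Giné, 2000). Given their indices, the $n'$ core items are independent draws from $\nu$.

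Let $W(x,y)=\tau(x,y)\tau(x,y)^T$ and $D(x)=\mathbb EW(x,Y)$. Applying (3) to functions supported on small sets shows that $D\succeq\frac\lambda2I_d$ almost everywhere. Define
$$J(x)=2D(x)-\tfrac\lambda2I_d,\qquad H(x,y)=J(x)^{-1/2}\big(2W(x,y)-\tfrac\lambda2I_d\big)J(y)^{-1/2}.$$
Then $\|H(x,y)\|\lesssim1$. Inequality (3), with $\lambda/2$ in place of $\lambda$, says that the integral operator $H$ is at most the identity.

Let $H_p$ be the kernel of $H^p$, and let $[H_p]$ be the block matrix $(H_p(V_i,V_j)/n')_{ij}$. The kernel $H_2-H_3$ is the Gram kernel of the columns of $H$ under the nonnegative form $\mathrm{Id}-H$. Hence $[H_2]-[H_3]\succeq0$.

Condition on $V_i,V_j$, apply Hoeffding's inequality to each entry, and take a union bound. This gives
$$\|[H]^2-[H_2]\|+\|[H][H_2]-[H_3]\|+\max_i\|\operatorname{avg}_jW(V_i,V_j)-D(V_i)\|\lesssim\eta.$$
Every eigenvalue $z$ of $[H]$ therefore satisfies $z^2(z-1)\lesssim\eta$, so $z-1\lesssim\eta$. Apply this to the vector $(J(V_i)^{1/2}g_i)_i$ with $\bar g=0$. We obtain (5) with constant $\lambda/2-K^{O(1)}\eta\ge\lambda/4$. ∎

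Taking $g$ supported on one item in (5) gives, for every core item $i$ and every $c$,
$$\operatorname{avg}_j\,1_{\{j\ne i\}}\langle c,s_{ij}\rangle^2\ge\tfrac\lambda{16}\|c\|^2.\tag{6}$$

**Uniform convergence.** We use the following result of Goldberg and Jerrum (1995). Suppose membership in a family of sets is expressed by an existential formula over the reals with at most $N$ variables in total, built from at most $2^N$ distinct polynomial inequalities of degree at most $N$. Then the family has VC dimension $N^{O(1)}$.

Call a family *tame* if this holds with $N=h^{-O(1)}$. Its parameters may include an arbitrary $\hat\tau\in\mathcal T_K$, since there are $K^{O(K)}$ circuits and $O(K^2)$ real coefficients. An inequality involving $f_\tau$ and $f_{\hat\tau}$ expands into at most $4^d$ polynomial inequalities, according to the selected sets.

We use finitely many tame families, none depending on the data. By the VC inequality, with probability at least $1-\delta/6$, all their empirical frequencies are within
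$$\zeta:=h^{-O(1)}\eta\le h$$
of their probabilities. This holds both for all items under $\mu$ and for core items under $\nu$.

### 5.2 Proof of Lemma 2

There are at least $n/3$ core items with probability at least $1-\delta/6$. Assume this, (5), and uniform convergence.

To check (2) for the truth, take $F(y)=f_\tau(a,y)-f_\tau(a',y)$. Its gradient is $\tau(a',y)-\tau(a,y)$. By Lemma 4, the set counted in (2) has probability at most $18K^3h$. These sets form a tame family, so their frequencies are at most $K^4h$.

From now on, all items and fractions refer to the core. Fix an admissible candidate. Say that $a$ *misfits $x$ at $j$* if
$$|f_\tau(x,V_j)-f_{\hat\tau}(a,\hat V_j)|>h^2.$$
Let $I$ contain the items $i$ for which $\hat V_i$ misfits $V_i$ at no more than an $h$ fraction of $j$. By Markov's inequality, $I$ omits at most a fraction $h^{-5}\Delta^2\le h$.

**Step 1: the candidate fits virtual items.** As $(x,a)$ varies, the sets of indices at which $a$ misfits $x$ have VC dimension $K^{O(1)}$. Hence there is a multiset of $q=K^{O(1)}h^{-2}$ items, called anchors, on which each of these sets has its correct frequency to within $h$. Define
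$$G=\{x:\ \text{some }a\in\mathbb R^d\text{ misfits }x\text{ at no more than }2hq\text{ anchors}\}.$$
The set $G$ is specified by $\hat\tau$ and the $2qd$ true and fitted coordinates of the anchors. Thus $G$ and its translates belong to one fixed tame family.

We have $V_i\in G$ for $i\in I$, so $\nu(G)\ge1-2h$. By (A2), $\nu(G-he_k)\ge1-(K+2)h$. Apply uniform convergence again. For all but a fraction $\lesssim h$ of items $i$, there are points $a_{i1},\dots,a_{id}$ such that $a_{ik}$ misfits $V_i+he_k$ at no more than a $3h$ fraction of all $j$.

**Step 2: difference quotients.** Discard a pair $(i,j)$ if $i\notin I$, if the points $a_{ik}$ do not exist, or if one of the following holds for some $k$:

1. $\hat V_i$ misfits $V_i$ at $j$, or $a_{ik}$ misfits $V_i+he_k$ at $j$.
2. $\tau(V_i+he_k,V_j)\ne s_{ij}$.

For fixed $j$, the second condition puts $V_i$ within $h$ of one of $K$ hyperplanes. Slabs are tame, so we discard a fraction $\lesssim h$ in total. The remaining pairs satisfy
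$$\big|f_{\hat\tau}(a_{ik},\hat V_j)-f_{\hat\tau}(\hat V_i,\hat V_j)-h(s_{ij})_k\big|\le2h^2.$$
In particular, the two fitted values differ by at most $3h$. By (2), after discarding another fraction $\lesssim h$, we have $\hat\tau(a_{ik},\hat V_j)=\hat s_{ij}$ for every $k$.

Let $A_i$ be the matrix with rows $(a_{ik}-\hat V_i)/h$. Every retained pair satisfies
$$\|A_i\hat s_{ij}-s_{ij}\|_\infty\le2h.\tag{7}$$

**Step 3: one recoding explains most pairs.** Call $i$ *typical* if at most a $\sqrt h$ fraction of its pairs $(i,j)$ were discarded. All but a fraction $\lesssim\sqrt h$ of items are typical. For typical $i$ and unit $c$, (6) and (7) give
$$\lambda/16\le d\sqrt h+d\big(\|A_i^Tc\|+2h\big)^2.$$
Thus $B_i=A_i^{-1}$ exists and $\|B_i\|\lesssim1$. Set $B_i=0$ for the other items. Then
$$\operatorname{avg}_{ij}\|\hat s_{ij}-B_is_{ij}\|^2\lesssim\sqrt h.$$
Both selection functions are symmetric, so $\operatorname{avg}_{ij}\|(B_i-B_j)s_{ij}\|^2\lesssim\sqrt h$. Applying (5) to each row gives $\operatorname{avg}_i\|B_i-\bar B\|^2\lesssim\sqrt h$, where $\bar B=\operatorname{avg}_iB_i$. Therefore $\|\hat s_{ij}-\bar Bs_{ij}\|_\infty\le\gamma$ outside a fraction $\lesssim\sqrt h$ of pairs.

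The sets $\{y:\tau(x,y)\text{ is good for }c\}$ form a tame family. Applying uniform convergence in each variable in turn, $\tau(X,Y)$ is good for each row of $\bar B$ with probability at least $1-\gamma$. Round the rows using (A3) to obtain a matrix $B$ with rows in $\mathcal B$.

Almost surely $s_{ij}\in\mathcal S$ for $i\ne j$, and Boolean vectors within $1/2$ in every coordinate are equal. Hence
$$\hat s_{ij}=Bs_{ij}\quad\text{outside a fraction }\lesssim\sqrt h\text{ of pairs}.\tag{8}$$
Applying (6) to the rows of $B$ also gives $\|B\|\lesssim1$.

**Step 4: coarse recovery.** Put $\xi_i=B^T\hat V_i-V_i$. Whenever $\hat s_{ij}=Bs_{ij}$,
$$\langle s_{ij},\xi_i-\xi_j\rangle=\hat M_{ij}-M_{ij}.\tag{9}$$
For any other pair, the two sides differ by $\langle Bs_{ij}-\hat s_{ij},\hat V_i-\hat V_j\rangle$, whose magnitude is $\lesssim1$. By (5) and (8), $\operatorname{avg}_i\|\xi_i-\bar\xi\|^2\lesssim\sqrt h$. With $r_0=h^{1/6}$, it follows that
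$$\|\xi_j-\bar\xi\|\le r_0\quad\text{outside a fraction }\lesssim r_0\text{ of items}.\tag{10}$$
For unit $c$, the items in (10) lie in the slab $|\langle c,V_j+\bar\xi\rangle|\le K\|Bc\|+r_0$. They make up at least half of the core, so Lemma 4 gives $1\lesssim\|Bc\|+r_0$. Thus $B$ is invertible and $\|B^{-1}\|\lesssim1$. In particular, $B$ is a recoding.

**Step 5: a wrong set rarely gives the right log-odds.** We claim that for every item $i$, shift $v$ and $r>0$, the fraction of $j$ satisfying
$$\|\xi_j-v\|\le r,\qquad|\hat M_{ij}-M_{ij}|\le r,\qquad\hat s_{ij}\ne Bs_{ij}\tag{11}$$
is $\lesssim r+\zeta$.

Let $\psi(y)=B^{-T}(y+v)$, so that $\hat V_j=\psi(V_j+\xi_j-v)$. The map $y\mapsto\hat\tau(\hat V_i,\psi(y))$ is constant on the cells of $K$ hyperplanes. Discard $j=i$ and the items within $r$ of these hyperplanes, a fraction $\lesssim r+\zeta$. Each remaining $j$ in (11) has $\hat s_{ij}=\hat\tau(\hat V_i,\psi(V_j))$.

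Consider the piecewise affine function
$$F(y)=f_{\hat\tau}(\hat V_i,\psi(y))-f_\tau(V_i,y).$$
At these remaining items, $|F(V_j)|\lesssim r$ and
$$\nabla F(V_j)=B^{-1}(Bs_{ij}-\hat s_{ij}).$$
The vector in parentheses is a nonzero integer vector, so $\|\nabla F(V_j)\|\ge1/\|B\|$. Sets defined by such bounds on $F$ and its gradient form a tame family. Lemma 4 and uniform convergence prove the claim.

**Step 6: sharp recovery.** Call a pair *clean* if both items lie in $I$ and $\hat s_{ij}=Bs_{ij}$. Use (10), the definition of $I$, and Step 5 with $v=\bar\xi$ and $r=r_0$. They show that, for *every* $i\in I$, the fraction of $j$ for which $(i,j)$ is not clean is $\lesssim r_0$.

Now let $v$ be the mean of $\xi_i$ over $I$. Put $g_i=\xi_i-v$ on $I$ and $g_i=0$ elsewhere, so that $\bar g=0$. In (5), use (9) for clean pairs and bound each other term by $2d(\|g_i\|^2+\|g_j\|^2)$. This yields
$$\tfrac\lambda4\operatorname{avg}_i\|g_i\|^2\le\Delta^2+\varepsilon_0\operatorname{avg}_i\|g_i\|^2,\qquad\varepsilon_0\lesssim r_0.$$
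For large $C_0$ we have $\varepsilon_0\le\lambda/8$, which gives the feature bound.

Finally, apply Step 5 with this $v$. By Markov's inequality, the fraction of pairs with $\hat s_{ij}\ne Bs_{ij}$ is
$$\lesssim r+\zeta+h^{-5}\Delta^2+\Delta^2/r^2.$$
Take $r=\Delta^{2/3}$, or let $r\downarrow0$ if $\Delta=0$. ∎

### 5.3 Proof of Lemma 3

This is the standard Hellinger argument for maximum likelihood. For a fixed circuit, the array $(\hat s_{ij})$ is determined by the signs of $Kn^2$ quadratic polynomials in at most $2nd$ variables. By Warren (1968), $N\ge p$ quadratics in $p$ variables have $O(N/p)^p$ sign patterns. So there are $e^{O(nd\log n)}$ arrays in total.

For each array, $\hat M$ lies in a subspace of dimension at most $nd$, and its entries have magnitude at most $2K^2$. The admissible matrices therefore contain a $1/m$-net $\mathcal N$ in the entrywise maximum norm, with $\log|\mathcal N|=O(nd\log(nm))$.

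For $M'\in\mathcal N$, let $1-\mathsf H(M')$ be the Hellinger affinity of one observation under $M$ and $M'$. Then
$$\mathbb E\exp\big(-\tfrac12[\mathcal L_m(M')-\mathcal L_m(M)]\big)\le e^{-m\mathsf H(M')}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $M'\in\mathcal N$ satisfies
$$m\mathsf H(M')\le\tfrac12[\mathcal L_m(M')-\mathcal L_m(M)]+\log(2|\mathcal N|/\delta).$$
Since $\mathcal L_m$ is $m$-Lipschitz, the net point nearest an MLE has $\mathcal L_m(M')\le\mathcal L_m(M)+2$.

The affinity of two Bernoulli laws is the cosine of the difference between their values of $\arcsin\sqrt p$. As a function of the log-odds, this quantity has derivative at least $e^{-b/2}/4$ on $[-b,b]$. Hence $n^{-2}\sum(M'_{ij}-M_{ij})^2=O(e^b\mathsf H(M'))$. The lemma follows because $\log(1/\delta)\le n$. ∎

## 6 Specific Selection Functions: Proofs of Corollaries 1.1 and 1.2

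The quantities $\lambda$ and $\gamma$ do not depend on the weights, so we compute them in the coordinates $U$. The norm bounds in (A1) are standard. All densities below are unimodal along lines, so their variation along a line is at most twice their maximum there. Integrating over lines gives (A2) with constant $O(\kappa)$ after reweighting.

**Lemma 6.** *Let $\mathcal X\subseteq[-R,R]^d$ with $R\ge1$, and let $0<\lambda_0\le1$. Suppose:*

1. *$\mathbb E\langle c,\tau(x,Y)\rangle^2\ge\lambda_0\|c\|^2$ for all $x\in\mathcal X$ and all $c$.*
2. *If $x,x'\in\mathcal X$ differ in one coordinate, then $\mathbb P(\tau(x,Y)\ne\tau(x',Y))\le2\|x-x'\|$.*
3. *For some $X'$ independent of $X$, and all $k$ and $z\in[0,1]$, the law of $(X'_1,\dots,X'_{k-1},(1-z)X_k+zX'_k,X_{k+1},\dots,X_d)$ is at most $6\nu$.*

*Then $1/\lambda=O(d^4R^2/\lambda_0^3)$.*

*Proof.* Let $Q(x)=\mathbb E\langle\tau(x,Y),g(x)-g(Y)\rangle^2$, so that $\mathbb EQ(X)=\mathcal E(g)$. Suppose $x,x'$ differ in one coordinate by at most $\lambda_0/(4d)$, and put $c=g(x)-g(x')$. Splitting according to whether $\tau(x,Y)=\tau(x',Y)$ gives
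$$\lambda_0\|c\|^2\le2Q(x)+2Q(x')+\tfrac{\lambda_0}2\|c\|^2.$$
Divide the path in condition 3 into $N=d\lceil8Rd/\lambda_0\rceil$ steps, using equally spaced values of $z$. By independence and Cauchy–Schwarz,
$$\mathbb E\|g(X)-\mathbb Eg(X)\|^2\le\mathbb E\|g(X)-g(X')\|^2\le48N^2\mathcal E(g)/\lambda_0.\qquad∎$$

**Lemma 7.** *Let $d\ge2$ and $\gamma\le1/(8d)$. Suppose that for all $k\ne l$ there are four sets, good for $c$, that agree outside $\{k,l\}$ and show all four patterns on it. Then $c$ is within $2\gamma$ in maximum norm of $0$ or of some $e_k$.*

*Proof.* Each $c_k$ is a difference of two good values, so it is within $2\gamma$ of $\{0,\pm1\}$. The four values have range $|c_k|+|c_l|\le1+2\gamma$, so at most one coordinate is near $\pm1$. If $c_k$ were near $-1$, a good set containing $k$ would have value at most $-1+2d\gamma\le-3/4$, which is impossible. ∎

### 6.1 Proof of Corollary 1.1

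Given $x$, the events $|x_k-Y_k|>\theta_k$ are independent, with probabilities in $[1/\kappa,1-1/\kappa]$. Condition on the coordinates other than $k$, and require one of them to exceed its threshold. Varying coordinate $k$ then gives $\mathbb E\langle c,\tau(x,Y)\rangle^2\ge c_k^2/(2\kappa^2)$.

Thus condition 1 of Lemma 6 holds with $\lambda_0=1/(2d\kappa^2)$. Condition 2 is immediate. For condition 3, take $X'$ uniform: a convex combination of two independent uniform variables has density at most 2.

The events $|X_k-Y_k|>\theta_k$ are also independent, with probabilities in the same range. Fix $k\ne l$ and require a third coordinate to exceed its threshold. If no quadruple as in Lemma 7 were entirely good, $\tau(X,Y)$ would fail to be good with probability at least $\kappa^{-3}$. Hence $\gamma=1/(8d\kappa^3)$ is a rounding margin. Applying the same argument to $c\in\mathcal B$ gives $\mathcal B=\{0,e_1,\dots,e_d\}$, so every recoding is a permutation. ∎

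### 6.2 Proof of Corollary 1.2

**The core.** Choose $R=O(\sqrt{\log(d/\alpha)})$ with $R\ge8$ and $\mathbb P(|N(0,1)|>R/8)\le\alpha/(10d)$. Let
$$\mathcal X=\Big\{x\in[-R,R]^d:\ \sum_k(|x_k|-R/2)_+\le R\Big\}.$$
This set is convex and has probability at least $1-\alpha$. It contains every point of $[-R,R]^d$ with at most two coordinates outside $[-R/2,R/2]$.

**The gap.** Fix $x\in\mathcal X$ and $k\ne l$, and let $Z$ be standard Gaussian. Consider the event that every $p\ne k,l$ satisfies
$$|Z_p|\le R/2,\qquad1/(10d)\le|x_p-Z_p|\le R-1.$$
If $|x_p|\le3R/4$, this condition fails with probability at most $1/(5d)$. There are at most four other coordinates, and for those it suffices that $Z_p\in\operatorname{sign}(x_p)[1,2]$. The event therefore has probability bounded below by an absolute constant.

Call $Z_k\in[-R,R]$ *far* if $|x_k-Z_k|>R-1$, and *near* if $|x_k-Z_k|<1/(10d)$. Each has probability at least $\pi_0=e^{-R^2/2}/(30d)$, and likewise for $l$. On the event above, making one of $k,l$ far and the other near gives a point of $\mathcal X$. The selected set is then the far coordinate together with the top $t-1$ coordinates outside $\{k,l\}$.

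Write $Q=\mathbb E\langle c,\tau(x,Y)\rangle^2$. Comparing the two choices gives $(c_k-c_l)^2=O(Q/\pi_0^2)$. Also $|tc_k-\langle c,s\rangle|\le t\max_l|c_k-c_l|$ for every $t$-set $s$, so $c_k^2=O(Q/\pi_0^2)$. This proves condition 1 of Lemma 6 with $1/\lambda_0=(d/\alpha)^{O(1)}$.

Changing $x_k$ changes the selected set only if $|x_k-Y_k|$ crosses the $t$-th largest other gap. Since $\nu$ is at most twice the Gaussian measure, condition 2 follows.

For condition 3, let $X'$ be Gaussian conditioned on $[-R/2,R/2]^d$. The path stays in $\mathcal X$. Removing the two conditionings costs a factor of at most 4. The interpolated coordinate then has variance in $[1/2,1]$, so its density is at most $\sqrt2$ times the standard one. Since $4\sqrt2<6$, Lemma 6 applies.

**Rounding.** By symmetry, $\tau(X,Y)$ is uniform on the $t$-sets. Take $\gamma=d^{-4}/100$, and suppose a $1-\gamma$ fraction of these sets are good for $c$.

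If $t\in\{1,d-1\}$, all $d$ sets are good. They are linearly independent, so their rounded values define an element of $\mathcal B$.

Now let $2\le t\le d-2$, and fix four indices. Exactly two of them are selected with probability at least $6d^{-4}$. Such sets split into groups of six that agree elsewhere, so some group is entirely good.

It follows that each $c_k-\min_lc_l$ is within $2\gamma$ of 0 or 1. There cannot be two coordinates of each kind, since two good values would then differ by almost 2. Thus $c$ is within $2\gamma$ in maximum norm of $a\mathbf 1+\varsigma e_k$, for some $a$, $k$ and $\varsigma\in\{0,\pm1\}$.

There are good sets both with and without $k$, so $ta$ and $ta+\varsigma$ are within $3d\gamma$ of $\{0,1\}$. Hence $\langle c,s\rangle$ is uniformly within $5d\gamma\le1/4$ of one of the functions $0$, $1$, $s_k$, $1-s_k$. This proves (A3), and shows that
$$\mathcal B=\{0,\mathbf 1/t\}\cup\{e_k,\ \mathbf 1/t-e_k:\ k\in[d]\}.$$

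**The recoding.** Let $\hat\tau$ always select $\hat t$ features. By (8) and uniform convergence, $\langle\mathbf 1,Bs\rangle=\hat t$ for more than a $1-d^{-2}$ fraction of $t$-sets. If $t\in\{1,d-1\}$, then $\hat t=t$ and $B$ permutes these $d$ sets, so $B$ is a permutation matrix.

Otherwise, let $a_k\in\{0,\pm1\}$ be the number of rows equal to $e_k$, minus the number equal to $\mathbf 1/t-e_k$. On $t$-sets, $\langle\mathbf 1,Bs\rangle$ is a constant plus $\sum_ka_ks_k$. If $a_k\ne a_l$, exchanging $k$ and $l$ shows that it differs from $\hat t$ on at least a $d^{-2}$ fraction of sets. So all the $a_k$ are equal.

The common values $1$ and $-1$ give the two stated forms. If the common value were $0$, the rows would consist of complementary pairs and possibly $\mathbf 1/t$. Their rank would be at most $d/2+1<d$, a contradiction. ∎

## 7 Proof of Corollary 1.3

For $i\in I$, let $z_i=\langle\mathbf 1,B^T\hat V_i-V_i-v\rangle$. Then
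$$\beta\langle\mathbf 1,\hat V_i\rangle=u_i+\langle\mathbf 1,v\rangle+z_i,\qquad\frac1n\sum_{i\in I}z_i^2\lesssim\rho^2.$$
A pair in $I$ can be misordered or tied only if $|u_i-u_j|\le2\max\{|z_i|,|z_j|\}$. By Lemma 4 and uniform convergence for slabs, the fraction of $j$ with $|u_j-u_i|\le2|z_i|$ is $\lesssim|z_i|+\zeta$. Average over $i$, apply Cauchy–Schwarz, and add the pairs involving omitted items. This proves the first claim.

Under the second hypothesis, fewer than one item is omitted and $\max_i|z_i|<\Gamma/2$. ∎

## 8 Proof of Proposition 2

Lueker (1998) shows the following for $p$ independent copies of a bounded symmetric random variable whose density is bounded below near zero. With probability $1-e^{-\Omega(p)}$, their subset sums approximate every point of a fixed bounded interval to within $e^{-\Omega(p)}$.

Call $z\in[-1,1]^d$ *rich* if, after deleting any two coordinates, its subset sums approximate all of $[-3,3]$ to within $\varepsilon$. For a suitable $\varepsilon=e^{-\Omega(d)}$, the difference $X-Y$ is rich with probability $1-e^{-\Omega(d)}$, and remains so after sufficiently fine rounding.

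Partition the cube into $N$ equal subcubes. Within a subcube, select nothing. For each unordered pair of distinct subcubes, with center difference $z$, draw the selected set independently as follows.

- With probability $1/3$, choose $k\ne l$ uniformly and $a$ uniformly in $[-1,1]$. Take a subset of the other coordinates whose sum approximates $a$, and add each of $k,l$ with a fair coin. The *nominal value* is $a+s_kz_k+s_lz_l$.
- The first branch contributes density at most $1/6$ to the nominal value. With the remaining probability, draw a nominal value so that its overall law is uniform on $[-3,3]$, and take a subset approximating it.

If $z$ is not rich, replace the approximating subsets by the empty set. For large $N$, all log-odds lie in $[-4,4]$.

The coins ensure $\mathbb E\,ss^T\succeq I_d/(6d)$ for every pair of distinct subcubes. Let $N\to\infty$. A symmetric $N\times N$ matrix with independent bounded centered entries has norm $o(N)$ in probability. Thus the kernel $\tau\tau^T$ differs from its mean by $o(1)$ in operator norm, and its row averages do so uniformly by Hoeffding's inequality. Hence $\lambda\ge1/(3d)-o(1)$.

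The law of $\tau(X,Y)$ also approaches its mean. The first branch and Lemma 7 then give a rounding margin of order $d^{-2}$, and $\mathcal B=\{0,e_1,\dots,e_d\}$. So the random selection function has the stated properties with probability tending to 1.

Finally, compare this experiment with one whose log-odds are independent and uniform on $[-3,3]$, regardless of the features. The joint laws of features and data are within $me^{-\Omega(d)}+n^2/N$ in total variation. In the second experiment, every method misorders half the pairs in expectation. Taking $c_0$ small and averaging over $\tau$ finishes the proof. ∎

## 9 Proof of Proposition 3

The algorithm averages the *modes* of a list of log-odds differences. Let $N=\binom dt$, and let $K=(d\kappa)^{O(1)}$ be large enough for Lemma 4 to apply under $\mu$. Take $R$ as in Section 6.2, with $\alpha=\epsilon$.

Suppose two items have unweighted features in $[-R/2,R/2]^d$. Both are compared with a third item on the set $s$ if its features lie in $[2R,2R+1]$ on $s$ and in $[-R/2,R/2]$ elsewhere. For every $t$-set $s$, this has probability at least $\pi=(\epsilon/d)^{O(t)}$.

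Put $r=\epsilon\pi/(100N^2K^3)$. Set aside $q=O(\pi^{-2}\log(1/\epsilon))$ anchors and a separate reference item 1. Compare each other item, and the reference, with every anchor $O(e^{2b}r^{-2}\log(nq/\epsilon))$ times. With probability $1-O(\epsilon)$, all empirical log-odds $\tilde M_{ij}$ are accurate to within $r/2$.

Fix another item $i$, and list $z_j=\tilde M_{ij}-\tilde M_{1j}$ over the anchors. Each $z_j$ is within $r$ of $F(V_j)$, where $F(y)=f_\tau(V_i,y)-f_\tau(V_1,y)$. Let $Z\sim\mu$. With probability $1-O(\epsilon)$, the following all hold.

1. The law of $F(Z)$ has an atom of mass at least $\pi$ at each of the $N$ points $\langle s,V_i-V_1\rangle$.
2. These points are more than $12r$ apart, by Lemma 4 and a union bound.
3. Every interval of radius $3r$ that avoids them has probability at most $18K^3r<\pi/4$, by Lemma 4.
4. Every interval has its correct frequency among the values $F(V_j)$ to within $\pi/4$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

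Call $z_j$ *popular* if at least $\pi q/2$ entries of the list lie within $2r$ of it. Every atom is within $r$ of a popular entry, and every popular entry is within $3r$ of an atom. Splitting the sorted popular entries at gaps exceeding $6r$ therefore gives exactly one cluster per atom.

Average one entry from each cluster. The result is within $3r$ of
$$\frac1N\sum_{|s|=t}\langle s,V_i-V_1\rangle=\frac td\,(u_i-u_1).$$
Sort the items by these averages. Two items for which the procedure succeeds can be misordered only if $|u_i-u_j|\le6dr$, which has probability $O(\epsilon)$ by Lemma 4. The items set aside form at most an $\epsilon$ fraction once $n\ge(q+1)/\epsilon$. The stated comparison and operation counts follow from the choices of $q$ and $r$. ∎
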